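# Exact Sequence Interpolation with One Averaging Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Alcalde, Fantuzzi and Zuazua that transformers interpolate finite datasets of sequences at a cost independent of the input lengths. For $N$ input sequences in $\mathbb R^d$ and outputs of total length $M$, we construct an interpolating transformer with $M+2N$ blocks, one hidden neuron per block, and $\mathcal O(dM)$ parameters. Only one self-attention layer is active, and it computes an average. A single argument therefore covers hardmax attention and softmax attention at every temperature, in every dimension $d\ge1$. The proof is self-contained and needs one elementary lemma about finite sets of real numbers.

**Keywords:** Transformers, Exact Interpolation, Uniform Attention, Residual Networks

## 1 Introduction

A transformer [11] alternates feed-forward layers, which treat each token of a sequence separately, with self-attention layers, which let tokens interact. Alcalde, Fantuzzi and Zuazua [1] proved that such a model can map finitely many input sequences exactly to prescribed outputs, with a size governed by the output lengths rather than the input lengths. Their proof steers the clustering dynamics of hardmax attention and is then adapted to softmax attention at low temperature.

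We show that the theorem needs no analysis of attention dynamics. Once the input sequences have different means, one averaging layer pulls them apart, and single ReLU neurons do the rest.

### 1.1 Summary of contributions

- *One short proof for both attention mechanisms.* All our attention matrices vanish, so hardmax and softmax coincide and there is no approximation error to remove.
- *A smaller transformer under weaker hypotheses.* The width drops from four to one, the depth decreases, and the restrictions on dimension and temperature disappear.

### 1.2 Problem statement

A *sequence* is a non-empty finite tuple of vectors in $\mathbb R^d$, called *tokens*. As in [1], two sequences count as equal if they have the same set of tokens. Write $[N]=\{1,\dots,N\}$. A dataset consists of inputs $X^j$ of length $n^j$ and outputs $Y^j$ of length $m^j\le n^j$, for $j\in[N]$. Its total output length is
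$$M=\sum_{j=1}^N m^j\ \ge N.$$

**Problem 1.1 (Exact interpolation).** Find a transformer $\mathrm T$ of explicitly bounded size with $\mathrm T(X^j)=Y^j$ for every $j\in[N]$.

Our hypotheses on the data are those of [1].

**Assumption 1.2.** No two inputs are equal, and no token is repeated within a single input or a single output.

Different sequences may share tokens, and different inputs may have the same output.

### 1.3 Main results

We use the architecture of [1], recalled in Section 2. For a given choice of parameters, $\mathrm T^0$ denotes the hardmax transformer and $\mathrm T^\tau$ the softmax transformer at temperature $\tau>0$.

**Theorem 1.3 (Exact interpolation with hardmax and softmax transformers).** *Let $d\ge1$ and let $\{(X^j,Y^j)\}_{j\in[N]}$ satisfy Assumption 1.2. There is a transformer with feed-forward width $d'=1$,*
$$L=M+2N\ \text{ blocks}\qquad\text{and}\qquad P\le 3(4d+5)M\ \text{ parameters},$$
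*whose parameters do not depend on $\tau$, such that*
$$\mathrm T^\tau(X^j)=Y^j\qquad\text{for all } j\in[N]\text{ and all }\tau\ge0.$$

This contains both main theorems of [1]. Those assert interpolation for $d\ge2$ with width at most $4$ and $\mathcal O(dM)$ parameters, using $2M+2N+1$ blocks for hardmax and $2M+3N$ blocks for softmax with small $\tau$. To obtain exactly those depths, both of which are at most $5M$, append identity blocks.

### 1.4 Related work

To our knowledge, [1] contains the only earlier proof of these theorems. We keep its plan of separating the sequences, collapsing surplus tokens and moving the remaining ones to their targets, but we use none of its lemmas.

Identifying a sequence by an average is a known idea. Building on the contextual mappings of Yun et al. [12], Kajitsuka and Sato [6] place one uniform attention layer between two feed-forward networks. They also observe that $N$ sequences can be told apart by counting at most $N$ tokens. Their construction uses auxiliary coordinates and discrete labels, and its sequence-to-sequence bound grows with the input length. Geshkovski, Rigollet and Ruiz-Balet [3] use a zero attention matrix to disentangle measures through their means, and cluster them with the feed-forward component. They work in continuous time on the sphere, and their disentanglement takes $\mathcal O(dN)$ parameter switches. These two papers are the closest precedents for our separation step.

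The other ingredients also have a history. Projecting data to a line and merging points with a ReLU are standard in memorization results; see Hernández and Zuazua [4]. Residual layers that move one half-space and freeze the other are the basic tool of Lin and Jegelka [7] and of Ruiz-Balet and Zuazua [10]. In Lemma 3.1, the function $h_Z$ is the classical stop-loss transform [9], and the count $N-1$ is the refinement argument familiar from Bondy's theorem on induced subsets [2].

What we add is a way to combine these ideas inside the architecture of [1]. We make the means distinct using *increasing* maps of a line, which lose no information and so need no auxiliary coordinate. We also place the tokens beyond all the targets, so that a token that has reached its target is never moved again.

Other interpolation results address different regimes. The softmax construction of [5] has a size that grows with the input length. Marcotte and Bruna [8] interpolate sequences of equal length using attention alone, but give no bound on the depth.

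### 1.5 Comparison of the two constructions

| | Hardmax in [1] | Softmax in [1] | Theorem 1.3 |
|---|---|---|---|
| Blocks | $2M+2N+1$ | $2M+3N$ | $M+2N$ |
| Width | $\le4$ | $\le4$ | $1$ |
| Active attention layers | $\mathcal O(N)$ | $\mathcal O(N)$ | $1$ |
| Dimension | $d\ge2$ | $d\ge2$ | $d\ge1$ |
| Temperature | $\tau=0$ | small $\tau>0$ | all $\tau\ge0$ |

The argument in [1] is developed through ten lemmas. It involves extreme points of convex hulls, a separation induction with several cases, and the placement of leading tokens on a sphere. Its softmax version adds perturbation estimates and a second collapse construction. None of these is needed below.

### 1.6 Organization of the paper

Section 2 defines the model, and Section 3 presents the two layers and the lemma that we use. Theorem 1.3 is proved in Section 4. Section 5 closes with open questions.

## 2 The transformer architecture

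### 2.1 Feed-forward layers

Let $\sigma(t)=\max(t,0)$, applied componentwise. A feed-forward layer of width $d'$ applies to each token the map
$$\mathrm{FF}(x)=\eta x+W\sigma(Ux+b),$$
where $\eta\in\mathbb R$, $W\in\mathbb R^{d\times d'}$, $U\in\mathbb R^{d'\times d}$ and $b\in\mathbb R^{d'}$.

### 2.2 Self-attention layers

A self-attention layer replaces the $i$-th token of $X=(x_1,\dots,x_n)$ by
$$\mathrm{SA}_i(X)=\rho x_i+V\sum_{\ell=1}^n\pi^\tau_{i\ell}\,x_\ell .$$
Here $\rho\in\mathbb R$, the matrix $V$ is a multiple of $I_d$, and the weights depend on a matrix $A=\alpha I_d+vv'^\top$ with $\alpha\in\mathbb R$ and $v,v'\in\mathbb R^d$. For $\tau>0$ (*softmax*), $(\pi^\tau_{i\ell})_\ell$ is the probability vector proportional to $\exp(\langle Ax_i,x_\ell\rangle/\tau)$. For $\tau=0$ (*hardmax*), it is the uniform probability vector on the indices $\ell$ that maximize $\langle Ax_i,x_\ell\rangle$.

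### 2.3 The transformer

A *block* is a feed-forward layer followed by a self-attention layer, and a *transformer* is a composition of blocks. A block of width one has $(2d+2)+(2d+3)=4d+5$ parameters.

## 3 Useful technical results

### 3.1 Two elementary layers

If $A=0$, all attention scores vanish, so $\pi^\tau_{i\ell}=1/n$ for every $\tau\ge0$. With $\rho=1$ and $V=\lambda I_d$ we obtain the *averaging layer*
$$x_i\longmapsto x_i+\frac{\lambda}{n}\sum_{\ell=1}^n x_\ell, \tag{3.1}$$
which translates each sequence by $\lambda$ times its mean. For $\lambda=0$ it is the identity, so any feed-forward layer can serve as a block on its own.

Let $e=(1,0,\dots,0)^\top\in\mathbb R^d$. The *hinge* with threshold $a\in\mathbb R$ and direction $w\in\mathbb R^d$ is the width-one feed-forward layer
$$H_{a,w}(x)=x+\sigma(\langle e,x\rangle-a)\,w. \tag{3.2}$$
It fixes every token whose first coordinate is at most $a$.

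### 3.2 Making means distinct

For $\varepsilon\ge0$, the hinge $H_{a,\varepsilon e}$ acts on the line $\{te:t\in\mathbb R\}$ by
$$t\longmapsto t+\varepsilon\,\sigma(t-a). \tag{3.3}$$
We call such a map of $\mathbb R$ a *stretch*. It is strictly increasing and moves no point to the left.

**Lemma 3.1.** *Given $N$ distinct non-empty finite subsets of $\mathbb R$, there is a composition of $N-1$ stretches under which their images have pairwise distinct means.*

*Proof.* Stretches are injective, so the sets remain distinct throughout. It suffices to show that, whenever two means agree, one stretch can increase the number of distinct means. This number then reaches $N$ within $N-1$ steps, and we take $\varepsilon=0$ in any steps left over.

The stretch (3.3) raises the mean of a set $Z$ by $\varepsilon h_Z(a)$, where
$$h_Z(a)=\frac1{|Z|}\sum_{z\in Z}\sigma(z-a).$$
The function $h_Z$ fails to be differentiable exactly at the points of $Z$, so it determines $Z$. Hence, if two of the sets $Z\ne Z'$ have the same mean, we can choose $a$ with $h_Z(a)\ne h_{Z'}(a)$. Every $\varepsilon>0$ then separates these two means. If $\varepsilon$ is small enough, means that were already different remain different. ∎

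## 4 Proof of Theorem 1.3

### 4.1 Proof strategy

The construction has three steps.

1. **Projection.** Place all input tokens on a line, to the right of all output tokens.
2. **Separation.** Make the means distinct and average once, so that the sequences occupy disjoint intervals.
3. **Collapse and interpolation.** Sweep from right to left, sending tokens to their targets with hinges.

Every attention layer has the form (3.1), with $\lambda=0$ except once in the second step. Nothing in the construction depends on $\tau$.

### 4.2 Projection

Fix $c\ge0$ such that $\langle e,y\rangle\le c$ for every output token $y$. Choose $u\in\mathbb R^d$ outside the finitely many hyperplanes $(x-x')^\perp$, where $x\ne x'$ range over $\bigcup_jX^j$. For $b$ large enough, the function
$$p(x)=\langle u,x\rangle+b$$
is injective and greater than $c$ on $\bigcup_jX^j$.

Our first layer is $x\mapsto\sigma(p(x))\,e$, which has width one and $\eta=0$. It maps $X^j$ to $p(X^j)e$. By Assumption 1.2, the sets $p(X^j)\subset(c,\infty)$ are pairwise distinct and $|p(X^j)|=n^j$.

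### 4.3 Separation

Apply the $N-1$ stretches that Lemma 3.1 provides for the sets $p(X^j)$. We obtain sets $S^j\subset(c,\infty)$ with $|S^j|=n^j$ and distinct means $\mu^j$. Relabel the dataset so that $0<\mu^1<\dots<\mu^N$.

Now apply the averaging layer (3.1). It maps $S^je$ to $Z^je$, where
$$Z^j=S^j+\lambda\mu^j.$$
Choose $\lambda>0$ so large that each $\lambda(\mu^{j+1}-\mu^j)$ exceeds the diameter of $\bigcup_kS^k$. Then
$$c<\min Z^1\qquad\text{and}\qquad\max Z^j<\min Z^{j+1}\quad\text{for }1\le j<N. \tag{4.1}$$

### 4.4 Collapse and interpolation

We treat the sequences in the order $j=N,\dots,1$. Suppose that, when we reach $j$, the $k$-th sequence equals $Y^k$ for $k>j$ and $Z^ke$ for $k\le j$. This holds for $j=N$. We map $Z^je$ to $Y^j$ without moving any other sequence, which preserves the hypothesis.

Put $n=n^j$ and $m=m^j$, and write
$$Z^j=\{z_1<\dots<z_n\},\qquad Y^j=\{y_1,\dots,y_m\}.$$
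Set $z_0=\max Z^{j-1}$ if $j>1$, and $z_0=c$ if $j=1$. By (4.1) and the choice of $c$, we have $c\le z_0<z_1$, and all tokens of the other sequences have first coordinate at most $z_0$. Every hinge below has threshold at least $z_0$, so it fixes those tokens.

First apply $H_{z_m,-e}$. It sends $ze$ to $\min(z,z_m)\,e$, and so collapses the sequence to $\{z_1e,\dots,z_me\}$.

Then, for $i=m,\dots,1$ in turn, apply
$$H_{z_{i-1},w_i}\qquad\text{with}\qquad w_i=\frac{y_i-z_ie}{z_i-z_{i-1}}.$$
This hinge sends $z_ie$ to $y_i$. It fixes the waiting tokens $z_1e,\dots,z_{i-1}e$ and the placed tokens $y_{i+1},\dots,y_m$, because their first coordinates are at most $z_{i-1}$. After these $m+1$ hinges, the $j$-th sequence equals $Y^j$.

### 4.5 Overall construction and complexity estimate

Once $j=1$ has been treated, every input has been mapped to its output. Projection and separation take $1+(N-1)=N$ blocks, the averaging layer being the attention layer of the last one. The sweep takes $\sum_j(m^j+1)=M+N$ blocks. All blocks have width one, so
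$$L=M+2N\le3M,\qquad P=(4d+5)L\le3(4d+5)M.$$
This proves Theorem 1.3. ∎

**Remark 4.1.** The enumeration of $Y^j$ in Section 4.4 is arbitrary. When $m^j=n^j$, we can therefore prescribe which input token goes to which output token at no extra cost.

## 5 Conclusion

### 5.1 Summary of results

Exact sequence interpolation with $\mathcal O(dM)$ parameters follows from a projection, one average and a succession of hinges. The independence from the input lengths has two sources: $N-1$ stretches separate the means of $N$ sets of any size, and one hinge merges any number of surplus tokens.

As noted in [1], attention cannot be removed altogether, because a token-wise map cannot send overlapping inputs to disjoint outputs. One active attention layer is thus the minimum in general.

### 5.2 Perspectives and open questions

Like [1], we do not bound the magnitude of the parameters. In our construction it depends on the gaps between projected tokens and between means, so a quantitative form of Lemma 3.1 would be a natural first step. We also do not know the smallest depth that suffices at width one when non-zero attention matrices are allowed.
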